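# The Value of a Reserve in the Stackelberg Lottery Colonel Blotto Game

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Stackelberg version of the Lottery Colonel Blotto game, the leader deploys its whole budget before the follower moves. We ask whether it should. We let the leader deploy any part of its budget first and place the rest after seeing the follower's allocation. All strategies are pure, and leading and following are the two extreme choices.

With two battlefields, one of the extremes is always optimal. With three, a reserve can beat both by an unbounded factor. If the leader owns a fraction $s$ of the total budget, the supremum over all games of its gain relative to the Stackelberg value is a factor $\frac13 s^{-1/3}+O(1)$.

For fixed valuations and $s\to0$, we determine the leader's value to first order and give an asymptotically optimal commitment. It follows that computing the value with a reserve is weakly NP-hard. It also follows that cutting one battlefield into identical halves can multiply the value by an arbitrarily large factor.

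## 1 Introduction

Firms that divide advertising budgets among markets, and campaigns that divide funds among districts, are often modeled by the Lottery Colonel Blotto game. Two players spread fixed budgets over battlefields, and each battlefield is shared in proportion to the amounts placed on it. Liu, Ni, Shen, Wang and Zhang (2025) study this game when one player moves first and the players value the battlefields differently. They compute the leader's optimal commitment and compare it with simultaneous play.

Their leader spends everything at once. A firm that moves first, however, can usually keep some money back and spend it after its rival has acted. This leads to our question: *what is a reserve worth to the leader?*

One might expect a reserve merely to interpolate between moving first and moving second. We show that it can do far better than either. The mechanism uses three battlefields:

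- a *decoy*, which matters only to the follower;
- a *guarded* battlefield, which matters to both players;
- a small *bait*, which matters much more to the leader than to the follower.

The leader places half of its budget on the decoy and holds the other half. To keep this reserve off the guarded battlefield, the follower must either defend that battlefield heavily or leave the bait attractive. The decoy makes heavy defense expensive, so the follower concedes a large share of the bait.

The analysis is harder than in the two-stage game. The follower now solves a bi-level problem of its own, and its objective has a kink wherever the reserve starts to flow to a new battlefield. Optimal responses can lie on these kinks. Moreover, the battlefield-splitting reduction of Liu et al. no longer preserves the value.

### 1.1 Our Contribution

Let $s$ be the leader's fraction of the total budget, and normalize each player's valuations to sum to one. Write $V^{\rm lead}$, $V^{\rm fol}$ and $V^{\rm res}$ for the leader's value when it moves first, when it moves second, and when it may keep any reserve. Our results concern pure strategies.

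- We give necessary conditions for the follower's best response to any partial commitment (Theorem 1).
- For fixed valuations, we determine $\lim_{s\to0}V^{\rm res}/s$, with an explicit error bound and an asymptotically optimal commitment (Theorem 2). Whenever this limit exceeds that of $V^{\rm lead}/s$, both players gain from the commitment for small $s$.
- We show that splitting a battlefield into identical halves can multiply $V^{\rm res}$ by an arbitrarily large factor, and that computing $V^{\rm res}$ is weakly NP-hard (Corollaries 2 and 3).
- For two battlefields and all budgets, we prove $V^{\rm res}=\max\{V^{\rm lead},V^{\rm fol}\}$ (Theorem 3).
- For all games we prove $V^{\rm res}\le (V^{\rm lead}/2)^{2/3}+O(V^{\rm lead})$. For each $s$, the supremum of $V^{\rm res}/V^{\rm lead}$ is $\frac13s^{-1/3}+O(1)$. Both leading terms are sharp already with three battlefields (Theorem 4).

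### 1.2 Related Work

**Lottery Colonel Blotto Games.** Friedman (1958) solves the simultaneous game with common valuations. Kim et al. (2018) and Li and Zheng (2022) treat player-specific valuations, and Kovenock and Rojo Arjona (2019) characterize best responses. The closest work is Liu et al. (2025), from which we take the two-stage model and the water-filling view of best responses. They split and merge battlefields to reduce the leader's problem to $n$ univariate problems. Our Lemma 1 rewrites their problem in terms of shares and serves here as a tool.

**Pre-commitment in Blotto and Lotto Games.** Chandan et al. (2020) and Paarporn et al. (2021) study public pre-commitments in winner-takes-all General Lotto games. Paarporn et al. (2023) let a player pre-allocate resources before a simultaneous Lotto game with common valuations. They find that resources used in the last stage are at least twice as effective as pre-allocated ones. Our game has the proportional rule, player-specific valuations and a sequential ending.

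**Partial Commitment.** Saloner (1987) and Romano and Yildirim (2005) study games in which players may add to an initial quantity. Leininger and Yang (1994) and Yildirim (2005) study such additions in contests for a single prize. Bizzotto et al. (2024) let a leader restrict its action set before simultaneous play. In their model the follower best responds to the leader's final action, so the Stackelberg value is an upper bound. Actions in all of these works are one-dimensional, as in our two-battlefield case. The unbounded gains found here need a third battlefield.

## 2 Preliminaries

There are $n\ge2$ battlefields. The leader has budget $s\in(0,1)$ and the follower has budget $1-s$. Their valuations are $a_j>0$ and $b_j>0$, with $\sum_ja_j=\sum_jb_j=1$. The *relative value ratios* $t_j=a_j/b_j$ are indexed so that $t_n$ is largest. For a vector $v$ and a set $S$, write $v(S)=\sum_{j\in S}v_j$.

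The game has three stages, and all moves are observed.

1. The leader commits $z\ge0$ with $\sum_jz_j\le s$. Its *reserve* is $R=s-\sum_jz_j$.
2. The follower chooses $y\ge0$ with $\sum_jy_j=1-s$.
3. The leader chooses its final allocation $x\ge z$ with $\sum_jx_j=s$.

Put $P_j=x_j+y_j$, $p_j=x_j/P_j$ and $q_j=1-p_j$. The leader maximizes $u_a=\sum_ja_jp_j$. The follower maximizes $\sum_jb_jq_j$, or equivalently minimizes its *loss* $L=\sum_jb_jp_j$. An empty battlefield goes to the last player who had budget to spend: the leader if $R>0$, and the follower if $R=0$. Thus $R=0$ gives the game of Liu et al., and $z=0$ gives the same game with the roles exchanged.

**The last stage.** Let $R>0$. The leader's last move is a concave problem, solved by water-filling. Define
$$d_j(y,w)=\max\{z_j,\ \sqrt{wa_jy_j}-y_j\}.$$
The sum $\sum_jd_j(y,w)$ is continuous, and it is nondecreasing and unbounded in $w$. It is strictly increasing in $w$ once it exceeds $\sum_jz_j$. So it equals $s$ at a unique *level* $w=w(y)>0$, which is continuous in $y$. By the Kuhn–Tucker conditions, the leader's unique response is $x=d(y,w)$.

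Call $j$ *tight* if $P_j=\sqrt{wa_jy_j}$. Every battlefield with $x_j>z_j$ is tight. We have
$$y_j\ge wa_jq_j^2\ \text{ for all }j,\qquad y_j=wa_jq_j^2\ \text{ and }\ x_j=wa_jp_jq_j\ \text{ for tight }j. \tag{1}$$

**Values.** An *outcome* of $z$ is a pair $(x,y)$ in which $y$ is optimal for the follower and $x$ is the leader's response. Let $V^{\rm res}$ be the supremum of $u_a$ over all $z$ and all outcomes. Define $V^{\rm lead}$ and $V^{\rm fol}$ by restricting to $R=0$ and to $z=0$. Our lower bounds hold for every outcome of the commitments we construct, so no result depends on how the follower breaks ties.

**Lemma 1.** *Let $E=\{\pi\in[0,1]^n:\sum_jb_j\pi_j(\pi_j-s)\le0\}$.*

1. *Every commitment with $R=0$ yields shares $p\in E$.*
2. *For nonzero $\pi\in E$, the commitment with $R=0$ and $z_j\propto b_j\pi_j^2$ yields shares $p\ge\pi$.*
3. *$V^{\rm lead}=\max_{\pi\in E}\sum_ja_j\pi_j\ge s$, and $V^{\rm fol}\le 2s/(1+s)$.*

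For a positive vector $\tau$, define
$$\alpha(\tau)=\sum_ja_j\tau_j,\qquad \beta(\tau)=\sum_j\frac{a_j}{\tau_j},\qquad \Lambda(\tau)=\frac{1+\sqrt{\alpha(\tau)\beta(\tau)}}2 .$$
Completing the square and applying Cauchy–Schwarz gives, for $\sigma>0$,
$$\sum_j\frac{a_j}{\tau_j}\pi_j(\pi_j-\sigma)\le0\quad\Longrightarrow\quad\sum_ja_j\pi_j\le\sigma\Lambda(\tau). \tag{2}$$
Equality holds exactly at $\pi_j=\frac\sigma2\big(1+\tau_j\sqrt{\beta/\alpha}\big)$. Hence $V^{\rm lead}\le s\Lambda(t)$, with equality for small $s$. The equality corresponds to the full-support case of Liu et al.

**Lemma 2.** *Every $z$ with $R>0$ has an outcome. In every such outcome, $L\le s$ and $P_j>0$ for all $j$.*

Proofs omitted from the text are in the appendices.

## 3 The Follower's Best Response to a Reserve

Against a full commitment, the follower equalizes its marginal utilities $g_j=b_jp_j/P_j$ on its support. Against a reserve it departs from this rule in order to steer the leader's last move. The next theorem describes the departures.

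**Theorem 1.** *Let $(x,y)$ be an outcome with $R>0$ and level $w$. There are $\lambda,\eta>0$ and numbers $\mu_j$ with $\sum_j\mu_j=0$ for which the following holds. Put $G=\{j:\mu_j>0\}$, $B=\{j:\mu_j<0\}$, $T=G\cup B$ and $D=[n]\setminus T$.*

- *(a) For all $j$, $\;b_jp_jq_j=\lambda y_j-\mu_j(q_j-p_j)$. For $j\in D$ we have $g_j\le\lambda$, with equality if $y_j>0$.*
- *(b) Every $j\in T$ is tight and satisfies $\mu_j\le\lambda y_j-\eta x_j$. In particular, $\eta\,x(T)\le\lambda\,y(T)$.*
- *(c) If $j\in B$ or $x_j>z_j$, then $\mu_j=\lambda y_j-\eta x_j$ and $b_jp_j=x_j\big(2\lambda+\eta(1-p_j/q_j)\big)$.*
- *(d) For all $j$, $\;\mu_j(1-\eta wt_j)\ge0$. Also $\eta wt_n\ge1$.*

Here $\lambda$ is the follower's price of budget, and $\eta$ is its price for a unit of the leader's reserve. The sets $G$ and $B$ are the guarded and the bait battlefields. Where $p_j<1/2$, part (a) says that the follower overspends on $G$ and underspends on $B$. By (d), the ratios $t_j$ on $B$ are at least as large as those on $G$.

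**Technical Remark.** The proof uses the penalty derivation of the multiplier rule (McShane, 1973), and the conditions are of the type now called M-stationarity (Outrata, 1999). The equality in (c) holds on all of $B$, including battlefields at a kink. We use this to obtain the constant $1/3$ in Theorem 4.

## 4 The Optimal Commitment of a Weak Leader

For $S\subseteq[n]$, let $t^S$ be obtained from $t$ by raising every coordinate in $S$ to $t_n$. Define
$$\Lambda^*=\max_{S\ni n}\Lambda(t^S),\qquad m=\min_j\min\{a_j,b_j\}.$$

**Theorem 2.** *There is an absolute constant $C$ such that, whenever $s\le m^6/C$,*
$$\left|\frac{V^{\rm res}}{s\Lambda^*}-1\right|\le\frac{C\sqrt s}{m^3}.$$
*The following commitment achieves the lower bound in every outcome. Take a maximizing $S$, put $\tau=t^S$ and $c=\sqrt{\alpha(\tau)/\beta(\tau)}$, and divide the budget in proportion to $a_j(c+\tau_j)^2/\tau_j$. Deploy the parts outside $S$, and keep the parts in $S$ as the reserve.*

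The follower steers the reserve to battlefield $n$, where concessions cost it least. To first order, it therefore defends $S$ as if it valued each $j\in S$ at only $a_j/t_n$. The leader chooses the set on which this discount applies.

**Corollary 1.** *Fix valuations with $\Lambda^*>\Lambda(t)$. For all small $s$, both players strictly prefer every outcome of this commitment to the Stackelberg equilibrium.*

*Proof.* For the leader this is Theorem 2. Its proof also bounds the follower's loss by $\frac s2\big(\beta+\sqrt{\beta/\alpha}\big)+O(s^2)$, evaluated at $t^S$. By the equality case of (2), the Stackelberg loss for small $s$ is $\frac s2\big(\beta+\sqrt{\beta/\alpha}\big)$, evaluated at $t$. Passing from $t$ to $t^S\ne t$ strictly lowers $\beta$ and raises $\alpha$. ∎

Suppose that $\tau$ takes two values with quotient $\rho$, on sets of $a$-mass $A$ and $1-A$. Then
$$\alpha(\tau)\beta(\tau)=1+A(1-A)\frac{(\rho-1)^2}{\rho}. \tag{3}$$
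The leader would like $A=1/2$, so it may want to treat identical battlefields differently. This has two consequences.

**Corollary 2.** *For every $K$ there is a two-battlefield game in which cutting one battlefield into identical halves multiplies $V^{\rm res}$ by more than $K$ and leaves $V^{\rm lead}$ unchanged.*

*Proof.* Take $t_2/t_1=\rho>1$ and $a_2=1/\rho$. By (3), $\Lambda^*\le(1+\sqrt2)/2$. Now halve battlefield 1, and let $S$ consist of one half and battlefield 2. Then $A=(1+1/\rho)/2$, so $\Lambda^*\to\infty$ as $\rho\to\infty$. The cut does not change $\Lambda(t)$. Choose $\rho$ large and then $s$ small. ∎

**Corollary 3.** *Given a game with rational data and a rational threshold, all in binary, it is NP-hard to decide whether $V^{\rm res}$ exceeds the threshold. This holds even if all battlefields but one have the same ratio $t_j$.*

*Proof.* We reduce from Partition (Karp, 1972): given positive integers $c_1,\dots,c_n$ with sum $Q$, does some subset sum to $Q/2$? Let $a_j=c_j/Q$, and let $b$ be proportional to $(c_1,\dots,c_{n-1},c_n/2)$. Then $m\ge1/(2Q)$, and (3) gives
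$$\Lambda^*=\max_{S\ni n}\tfrac12\Big(1+\sqrt{1+a(S)(1-a(S))/2}\Big).$$
In a yes-instance, one side of the partition contains $n$, so $\Lambda^*=\frac12(1+\sqrt{9/8})$. In a no-instance, $|a(S)-\frac12|\ge1/(2Q)$ for all $S$, so $\Lambda^*$ is smaller by $\Omega(Q^{-2})$. Take $s=Q^{-10}/C'$ for a large absolute integer $C'$. The error in Theorem 2 is then a small fraction of this gap, and a rational threshold with $O(\log Q)$ bits separates the two cases. ∎

## 5 Reserve vs. Stackelberg

We now allow arbitrary budgets and valuations, and ask how much a reserve can add.

**There are two battlefields.** Here the leader loses nothing by committing either everything or nothing.

**Theorem 3.** *If $n=2$, then $V^{\rm res}=\max\{V^{\rm lead},V^{\rm fol}\}$. In particular, $V^{\rm res}<2V^{\rm lead}$.*

**There are arbitrarily many battlefields.** Since $V^{\rm lead}\ge s$, the gain is trivially at most a factor $1/s$. The true order is the cube root of this bound.

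**Theorem 4.** *The following statements hold with absolute implied constants.*

1. *Every game satisfies $V^{\rm res}\le(V^{\rm lead}/2)^{2/3}+O(V^{\rm lead})$. There are three-battlefield games with $V^{\rm lead}\to0$ and $V^{\rm res}/(V^{\rm lead}/2)^{2/3}\to1$.*
2. *For every $s\in(0,1)$, the supremum over all games with budget fraction $s$ satisfies*
$$\sup\frac{V^{\rm res}}{V^{\rm lead}}=\frac13\,s^{-1/3}+O(1).$$
*The same holds for the supremum over three-battlefield games.*

By Lemma 1, $V^{\rm fol}<2V^{\rm lead}$. The gain over the better of leading and following is therefore unbounded as well.

The upper bounds come from converting an arbitrary outcome into full commitments. In the next lemma, $U$ is the leader's utility from bait battlefields on which it holds less than half, and $A=a(T)$.

**Lemma 3.** *Let $s\le1/2$. For every outcome with $R>0$ there are $U,A\in[0,1]$ such that $u_a\le U+13V^{\rm lead}$ and, if $U>10s$,*
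$$V^{\rm lead}\ge\frac s2(1+A)+\frac{2(U-10s)^{3/2}}{\sqrt{A+4U}}. \tag{4}$$

The lower bounds come from the decoy, guarded and bait battlefields of the introduction.

**Lemma 4.** *Fix $k\ge1$ and put $\varepsilon=s^{1/3}$. Let*
$$a\propto(\varepsilon,\ 1,\ 3k^2\varepsilon^2),\qquad b\propto(4k^3,\ 1,\ \tfrac94k\varepsilon^4).$$
*For small $s$, every outcome of $z=(s/2,0,0)$ has $p_3\ge1/3$. With implied constants depending on $k$,*
$$V^{\rm res}\ge k^2s^{2/3}(1-O(\varepsilon)),\qquad V^{\rm lead}\le(1+2k^3)\,s\,(1+O(\varepsilon)).$$

*Proof of Theorem 4.* Write $V=V^{\rm lead}\ge s$, and consider any outcome. If $R=0$, $s>1/2$ or $U\le10s$, then $u_a\le23V$, and both upper bounds hold. Otherwise put $W=U-10s$, so that $u_a\le W+23V$.

Dropping the first term in (4) gives $W\le(V/2)^{2/3}(1+4U)^{1/3}$. Since $U\le1$, it follows that $U=O(V^{2/3})$. Substituting back gives $W\le(V/2)^{2/3}+O(V^{4/3})$, which proves the upper bound in part 1.

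Next, split the last term of (4) into two equal parts and apply the AM–GM inequality:
$$V^3\ge\frac{27\,s\,(1+A)\,W^3}{2(A+4U)}\ge\frac{27\,s\,W^3}{1+8U}.$$
Thus $W/V\le\frac13s^{-1/3}(1+8U/3)$. If $V\le\sqrt s$, then $U=O(s^{1/3})$, so $W/V\le\frac13s^{-1/3}+O(1)$. If $V>\sqrt s$, then $W/V=O(V^{-1/3})=O(s^{-1/6})$, which is also at most $\frac13s^{-1/3}+O(1)$. This proves the upper bound in part 2.

Lemma 4 with $k=1$ gives the matching lower bound for small $s$, and the $O(1)$ term covers all other $s$. For the sharpness of part 1, let $s\to0$ and then $k\to\infty$ in Lemma 4, and note that $k^2/(k^3+\frac12)^{2/3}\to1$. ∎

## 6 Conclusion and Future Work

A leader in the Lottery Colonel Blotto game should not always spend everything at once. With two battlefields, a reserve offers only the choice between leading and following. With three or more, it can multiply the Stackelberg value by $\frac13s^{-1/3}+O(1)$, and by no more. The option also makes the leader's problem NP-hard.

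Three questions remain open. First, our hardness is weak, so an approximation scheme for arbitrary budgets may exist. Second, the follower could keep a reserve too, and we do not know how the exponent $1/3$ changes with more alternations. Third, one could allow randomized commitments or other contest success functions.

## A Omitted Proofs from Section 2

**Proof of Lemma 1.** Against a full commitment $x$, water-filling by the follower gives $p_j=\min\{1,\sqrt{\lambda x_j/b_j}\}$. Here $\lambda>0$ is the unique solution of $\sum_{j:x_j>0}x_j/p_j=1$, and the left side is nonincreasing in $\lambda$.

*Part 1.* For all $j$ we have $b_jp_j^2\le\lambda x_j$ and $b_jp_jq_j=\lambda y_j$. Therefore
$$\sum_jb_jp_j(p_j-s)=(1-s)\sum_jb_jp_j^2-s\sum_jb_jp_jq_j\le0.$$

*Part 2.* The commitment is $x_j=b_j\pi_j^2/\lambda_0$, where $\lambda_0=\sum_jb_j\pi_j^2/s$. At $\lambda=\lambda_0$ the formula gives $p=\pi$, and $\sum_{j:x_j>0} x_j/\pi_j=s\sum_jb_j\pi_j/\sum_jb_j\pi_j^2\ge1$. So the true multiplier is at least $\lambda_0$, and $p\ge\pi$.

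*Part 3.* The claims about $V^{\rm lead}$ follow from parts 1 and 2 and from $(s,\dots,s)\in E$. For $z=0$, exchange the roles. The follower's share vector $q$ then maximizes $b\cdot\pi$ over
$$E'=\Big\{\pi\in[0,1]^n:\sum_ja_j\pi_j(\pi_j-1+s)\le0\Big\}.$$
At a maximizer, $q_j\ge(1-s)/2$ for all $j$ and the quadratic constraint binds. Otherwise some coordinate could be raised, since $(1,\dots,1)\notin E'$. Strict convexity of the constraint then makes the maximizer unique. Expand $\sum_ja_j(q_j-\frac{1-s}2)(1-q_j)\ge0$ and use the binding constraint. This gives $\sum_ja_jq_j\ge(1-s)/(1+s)$, that is, $u_a\le2s/(1+s)$. ∎

**Proof of Lemma 2.** The level is continuous in $y$, and $q_j\le\sqrt{y_j/(wa_j)}$ by (1). So each $q_j$ is continuous in $y$, also at $y_j=0$, and an optimal $y$ exists.

The allocation $y=(1-s)b$ earns $(1-s)\sum_jb_j^2/P_j\ge1-s$, by Cauchy–Schwarz and $\sum_jP_j=1$. Hence $L\le s$ in every outcome.

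Suppose that $P_j=0$ in an outcome, so $z_j=y_j=0$. For small $e>0$, let $y'$ be $(1-e)y$ with the freed budget placed on $j$. Then $d_i(y',w/(1-e))\ge x_i$ for all $i$, so $w(y')\le w/(1-e)$. For $i\ne j$ the total on battlefield $i$ therefore does not increase, and $q_i'\ge(1-e)q_i$. Meanwhile
$$q_j'=\min\Big\{1,\sqrt{e(1-s)/(a_jw(y'))}\Big\}=\Omega(\sqrt e).$$
So $y'$ is strictly better for small $e$, a contradiction. ∎

## B Omitted Proofs from Section 3

**Proof of Theorem 1.** Regard $\zeta=(y,w)$ as a variable, and let $\zeta^*$ be its value in the given outcome. Then $\zeta^*$ minimizes $L(\zeta)=\sum_jb_jd_j/(d_j+y_j)$ subject to $y\ge0$, $\sum_jy_j=1-s$ and $\sum_jd_j=s$.

By Lemma 2, all denominators are positive near $\zeta^*$, and tight battlefields have $y_j>0$. Near $\zeta^*$ we have $d_j=z_j$ for non-tight $j$. For tight $j$ we have $d_j=\max\{z_j,\phi_j\}$, where $\phi_j=\sqrt{wa_jy_j}-y_j$ is smooth.

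*Step 1: penalization.* Let $\zeta^k$ minimize
$$L(\zeta)+k\Big(\sum_jy_j-1+s\Big)^2+k\Big(\sum_jd_j-s\Big)^2+|\zeta-\zeta^*|^2$$
over the part of a small closed ball around $\zeta^*$ where $y\ge0$. The minimum is at most $L(\zeta^*)$. So every limit point of $\zeta^k$ is feasible and satisfies $L(\zeta)+|\zeta-\zeta^*|^2\le L(\zeta^*)$. Hence $\zeta^k\to\zeta^*$.

At $\zeta^k$, put
$$\lambda^k=2k\Big(\sum_jy_j-1+s\Big),\quad \eta^k=-2k\Big(\sum_jd_j-s\Big),\quad g_j=\frac{b_jd_j}{(d_j+y_j)^2},\quad \ell_j=\frac{b_jy_j}{(d_j+y_j)^2}.$$
For large $k$, every direction $\delta$ that preserves $y\ge0$ satisfies
$$\sum_j(\lambda^k-g_j)\delta_j+\sum_j(\ell_j-\eta^k)\,d_j'(\zeta^k;\delta)+2\langle\zeta^k-\zeta^*,\delta\rangle\ge0. \tag{5}$$

*Step 2: linearization.* Where $\phi_j>z_j$ or $\phi_j<z_j$, the directional derivative $d_j'$ equals $\theta_j\langle\nabla\phi_j,\delta\rangle$ with $\theta_j=1$ or $\theta_j=0$, respectively. Terms with $\theta_j=0$ are read as zero. At a kink, $d_j'$ is the maximum of this expression over $\theta_j\in[0,1]$.

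At kinks with $\ell_j<\eta^k$, fix $\theta_j=0$. This can only increase the left side of (5). What remains is a maximum, over the other kink variables $\theta_j$, of a function affine in $\theta$ and linear in $\delta$. Apply the minimax theorem, restricting to feasible $\delta$ with $|\delta|\le1$. It gives a single $\theta^k$ for which the inequality holds for all feasible $\delta$. Therefore
$$\lambda^k-g_j+\theta^k_j(\ell_j-\eta^k)\,\partial_{y_j}\phi_j\ge o(1),\qquad \sum_j\theta_j^k(\ell_j-\eta^k)\,\partial_w\phi_j=o(1), \tag{6}$$
with equality in the first relation when $y^k_j>0$.

*Step 3: the limit.* At $\zeta^*$, tight battlefields satisfy
$$\partial_{y_j}\phi_j=\frac{p_j-q_j}{2q_j},\qquad \partial_w\phi_j=\frac{P_j}{2w},\qquad \ell_j=\frac1{wt_j}.$$
Since $R>0$, some $j$ has $x_j>z_j$, and then $\theta_j^k=1$ for large $k$. The second relation in (6) thus bounds $\eta^k$. The first relation, for this $j$, then bounds $\lambda^k$.

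Pass to a subsequence with limits $\lambda,\eta,\theta$. We have $\theta_j=0$ for non-tight $j$, $\theta_j=1$ if $x_j>z_j$, and $\theta_j\in\{0,1\}$ if $\ell_j<\eta$. Define
$$\mu_j=\theta_jP_j(\ell_j-\eta)/2.$$
The second relation in (6) gives $\sum_j\mu_j=0$. It also shows that $\eta$ is a weighted average of numbers $1/(wt_j)$. This proves $\eta>0$ and (d). The first relation gives the claim about $D$ in (a). Multiplying it by $y_j$ gives the identity in (a).

Battlefields in $T$ have $\theta_j>0$, so they are tight. Next, $2\mu_jp_j=\theta_j(b_jp_jq_j-\eta x_j)$. Hence $2\mu_jp_j\le b_jp_jq_j-\eta x_j$ on $G$. Equality holds if $j\in B$ or $x_j>z_j$, because then $\theta_j=1$. Substituting (a) gives (b) and the first identity in (c). Inserting that identity into (a) and dividing by $q_j$ gives the second.

Finally, if $T\neq\emptyset$, then $G\ne\emptyset$, and (b) gives $\lambda>0$. If $T=\emptyset$, then $\lambda\ge\max_jg_j>0$. ∎

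## C Omitted Proofs from Section 4

**Proof of Theorem 2.** All implied constants are absolute. We have $m\le t_j\le1/m$. By Lemma 2, every outcome with $R>0$ has $p_j\le s/m$, and hence $y_j>0$, for all $j$.

*Upper bound.* If $R=0$, then $u_a\le s\Lambda(t)\le s\Lambda^*$. Let $R>0$ and apply Theorem 1. Multiply (a) by $t_j$, sum over $T$, and use (1):
$$\frac{x(T)}w=\lambda\sum_{j\in T}t_jy_j-\sum_j\mu_jt_j+2\sum_j\mu_jt_jp_j .$$
By (d) and $\sum_j\mu_j=0$, we have $\sum_j\mu_jt_j\le0$. By (b), $\sum_{B}|\mu_j|=\sum_G\mu_j\le\lambda y(T)$. Put $e=2s/m^3$. Then
$$(1-e)\,\lambda\sum_{j\in T}t_jy_j\ \le\ \frac{x(T)}w\ \le\ \frac{\lambda y(T)}{\eta w}\ \le\ \lambda t_n\,y(T),$$
where the last two inequalities use (b) and (d). So there are $\tau_j\in[(1-e)t_j,\,t_n]$, for $j\in T$, with $x(T)/w=\lambda\sum_T\tau_jy_j$.

Set $\tau_j=t_j$ on $D$, and let $\pi_j=\lambda\tau_jy_j/a_j$ for all $j$. On $D$, (a) gives $\pi_j=p_jq_j$, so $y_j\pi_j\le x_j$. On $T$ we have $\sum_Ta_j\pi_j=x(T)/w=\sum_Ta_jp_jq_j$ and $y_j\le wa_j$. Hence
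$$\sum_jy_j\pi_j\le s,\qquad \sum_ja_j\pi_j=\sum_ja_jp_jq_j\ge(1-s/m)\,u_a .$$
Since $a_j\pi_j/\tau_j=\lambda y_j$, the first inequality is the hypothesis of (2) with $\sigma=s/(1-s)$. Thus $(1-s/m)u_a\le\sigma\Lambda(\tau)$.

Let $\tilde\tau_j=\max\{\tau_j,t_j\}$. Then $\Lambda(\tau)\le\Lambda(\tilde\tau)/\sqrt{1-e}$. The product $\alpha\beta$ is convex in each coordinate separately, so its maximum over the box $\prod_j[t_j,t_n]$ is attained at a vertex $t^S$. Therefore $\Lambda(\tilde\tau)\le\Lambda^*$, and $u_a\le s\Lambda^*(1+O(s/m^3))$.

*Lower bound.* Take $S,\tau,c$ as in the theorem, and define
$$b_j'=\frac{a_j}{\tau_j},\quad \pi_j=\frac s2\Big(1+\frac{\tau_j}c\Big),\quad \kappa=\sum_jb_j'\pi_j=\frac s2\Big(\beta+\sqrt{\beta/\alpha}\Big),\quad \bar y_j=\frac{b_j'\pi_j}\kappa,\quad \bar x_j=\pi_j\bar y_j .$$
Then $\sum_j\bar y_j=1$. The equality case of (2) gives $\sum_j\bar x_j=s$ and $\sum_ja_j\pi_j=s\Lambda^*$. The commitment is $z_j=\bar x_j$ off $S$ and $z_j=0$ on $S$, with $R=\bar x(S)$.

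We have $\bar y_j=a_j(1+c/\tau_j)/(1+\sqrt{\alpha\beta})$. Since $\alpha\le1/m$ and $\beta\le1$, this gives $\bar y_j\ge m^2/2$. It also shows that $a_j/\bar y_j$ is largest at $j=n$.

The follower can play $\bar y$ with $3s$ removed from battlefield $n$ and $2s$ added to battlefield 1. Even with the whole reserve on $n$, the leader's marginal utility there is at least
$$\frac{a_n(\bar y_n-3s)}{(\bar y_n-2s)^2}\ge\frac{a_n}{\bar y_n},$$
because $\bar y_n\ge4s$. Its marginal utility on any other battlefield $j$ is at most $a_j/\bar y_j$. So the whole reserve goes to $n$. Now $b_jz_j/\bar y_j=\kappa\bar y_j$ off $S$, and $b_nR/\bar y_n=\kappa\bar y(S)$. Hence every outcome satisfies
$$L\le\kappa\,\big(1+O(s/m^2)\big). \tag{7}$$

Now fix any outcome $(x,y)$. The reserve goes to tight battlefields, where $a_j/P_j\ge1/w$ and $b_j/P_j\ge1/(wt_n)$. Summing (1) over $S$ gives $1/w\ge(1-s/m)^2a(S)/y(S)$. Off $S$ we have $z_j/P_j\ge(1-s/m)\bar x_j/y_j$.

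Treat $S$ as a single index by summing $a,b',\bar x,\bar y$ and $y$ over it, and note that $\pi$ is constant on $S$. With $i$ ranging over the resulting indices, we obtain
$$u_a\ge(1-s/m)^2\sum_ia_i\pi_i\frac{\bar y_i}{y_i},\qquad L\ge(1-s/m)^2\,\kappa\sum_i\frac{\bar y_i^2}{y_i}.$$
The second inequality and (7) give
$$\sum_i\frac{(y_i-\bar y_i)^2}{y_i}=\sum_i\frac{\bar y_i^2}{y_i}-1-s=O(s/m^2).$$
Thus $|y_i-\bar y_i|=O(\sqrt s/m)$, and $\bar y_i/y_i\ge1-O(\sqrt s/m^3)$. The first inequality now gives $u_a\ge s\Lambda^*\big(1-O(\sqrt s/m^3)\big)$. ∎

## D Omitted Proofs from Section 5

**Proof of Theorem 3.** Let $(x,y)$ be an outcome with $R>0$. We show that $u_a\le\max\{V^{\rm lead},V^{\rm fol}\}$. The last claim of the theorem then follows from Lemma 1.

If $T=\emptyset$, Theorem 1(a) shows that $x$ is positive and that $y$ is a best response to the fixed allocation $x$. So $u_a\le V^{\rm lead}$.

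Otherwise label the battlefields so that $G=\{1\}$ and $B=\{2\}$. Both are tight. By (b) and (c), $x_1/y_1<\lambda/\eta<x_2/y_2$. Hence $q_1>q_2$, and (1) gives $y_1>(1-s)a_1$.

Identify a follower allocation with its first coordinate $r$. Let $\hat x(r)$ be the leader's response when $z=0$, and let $\varphi(r)$ be its utility. Tightness gives $\hat x(y_1)=x$. The function $\varphi$ is continuous and convex, as a maximum of convex functions. It is at least $s$, since the leader can allocate in proportion to the follower, and it equals $s$ at $r=(1-s)a_1$. So $\varphi$ is nondecreasing on $[y_1,1-s]$. It suffices to find $r\ge y_1$ with $\varphi(r)\le\max\{V^{\rm lead},V^{\rm fol}\}$.

*Case 1: $g_1\ge g_2$ at $(x,y)$.* Follow the profiles $(\hat x(r),r)$ as $r\uparrow1-s$. Then $P_2\to0$ and $p_2\to1$, so $g_2\to\infty$, while $g_1$ stays bounded. At some $r\ge y_1$ we have $g_1=g_2>0$. There $r$ is a best response to $\hat x(r)$, so $\varphi(r)\le V^{\rm lead}$.

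*Case 2: $g_1<g_2$ at $(x,y)$.* Use Lemma 1 with the roles exchanged. We have $q\in E'$. Let $q^*$ maximize $b\cdot\pi$ over $E'$. If $q=q^*$, then $u_a=V^{\rm fol}$.

Otherwise put $q^e=(1-e)q+eq^*$, and let $r(e)$ be the allocation proportional to $a_j(q^e_j)^2$. By (1), $r(0)=y_1$. For $e>0$, the allocation $r(e)$ earns at least $b\cdot q^e>b\cdot q$ against $\hat x(r(e))$. Also $r(1)$ is optimal for the follower when $z=0$, so $\varphi(r(1))=V^{\rm fol}$. It remains to show that $r(1)\ge y_1$.

Suppose not. The allocation $r(e)$ is an increasing function of $q_1^e/q_2^e$, which is a quotient of affine functions of $e$. So $r(e)<y_1$ for all $e>0$. Since $g_1<g_2$, for small $e$ the allocation $r(e)$ is also strictly better than $y$ against the fixed $x$.

The actual response to $r(e)$ is the projection of $\hat x_1(r(e))$ onto the interval $[z_1,s-z_2]$. For small $e$ this response is either $\hat x(r(e))$ or $x$. In both cases the follower gains, which contradicts the optimality of $y$. ∎

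**Proof of Lemma 3.** Apply Theorem 1, and define
$$H=\{j\in B:p_j<1/2\},\qquad U=\sum_{j\in H}a_jp_j,\qquad A=a(T).$$
Writing $\pi=s/2+h$ in Lemma 1 gives
$$0\le h_j\le1-\frac s2\ \text{ for all } j,\quad \sum_jb_jh_j^2\le\frac{s^2}4\qquad\Longrightarrow\qquad V^{\rm lead}\ge\frac s2+\sum_ja_jh_j . \tag{8}$$

*Step 1: $\lambda\le20s$.* Let $M=\sum_G\mu_j=\sum_B|\mu_j|$. By (c), $M\le\eta s$, and by (b), $M\le\lambda y(G)$. On $G$, (1) and (d) give $\eta y_j\le\eta wa_j\le b_j$. Therefore $M^2\le\lambda s$. Summing (a) and using $L\le s$, we get
$$\frac\lambda2\le\lambda(1-s)=\sum_jb_jp_jq_j-2\sum_j\mu_jp_j\le s+2\sqrt{\lambda s}.$$
So $\lambda\le(2+\sqrt6)^2s\le20s$.

*Step 2: battlefields outside $H$.* We claim that $b_jp_j^2\le2\lambda x_j$ for $j\notin H$. On $D$ this follows from $g_j\le\lambda$. On $T\setminus H$, either $\mu_j(q_j-p_j)\ge0$ or $0<\mu_j\le\lambda y_j$. In both cases (a) gives $b_jp_jq_j\le2\lambda y_j$. Multiplying by $p_j/q_j=x_j/y_j$ proves the claim.

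Hence $\sum_{j\notin H}b_jp_j^2\le40s^2$. Apply (8) with $h_j=p_j/13$ off $H$ and $h_j=0$ on $H$. This gives $u_a\le U+13V^{\rm lead}$. From now on, assume $U>10s$.

*Step 3: the cost of the decoys.* By (1), $wU=\sum_Hx_j/q_j\le2x(H)$. Therefore
$$y(T)\le wA\le\frac{2x(H)}U,\qquad \eta\,x(H)\le\lambda y(T)\le\lambda wA . \tag{9}$$
In particular $y(D)=1-s-y(T)\ge1-3s/U>0$, so $y(D)^2\ge1-6s/U$.

On $D$, (a) gives $\lambda y_j^2\le b_jx_j$. By Cauchy–Schwarz, $\lambda y(D)^2\le b(D)x(D)$. Since $x(D)x(H)\le s^2/4$, we obtain
$$\lambda\,x(H)\Big(1-\frac{6s}U\Big)\le\frac{b(D)s^2}4 . \tag{10}$$

*Step 4: the follower's stake in the bait.* Put $o_j=p_j/q_j\in[0,1)$ on $H$. By (c), $b_jp_j=x_j(2\lambda+\eta(1-o_j))$. With (9), this gives
$$\sum_Hb_jp_j\le(2\lambda+\eta)\,x(H)\le\frac{4\lambda x(H)}U . \tag{11}$$

The function $\psi(o)=o(1-o)/(1+o)=2-o-2/(1+o)$ is concave, and $p_j(1-o_j)=\psi(o_j)$. Let $\bar o$ be the mean of $o_j$ over $H$ with weights $x_j$. Then $1+\bar o=wU/x(H)$, so $\psi(\bar o)\le x(H)/(4wU)$. Jensen's inequality, the bound $p_j<1/2$ and (9) give
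$$\sum_Hb_jp_j^2\le\lambda x(H)+\eta x(H)\psi(\bar o)\le\lambda x(H)\,\frac{A+4U}{4U}. \tag{12}$$

*Step 5: a full commitment.* Let $\gamma=2\sqrt{(U-10s)/(A+4U)}\le1$. Define $h_j=0$ on $D$, $h_j=s/2$ on $T\setminus H$, and $h_j=s/2+\gamma p_j$ on $H$. Then $h_j\le(1+s)/2\le1-s/2$. By (11), (12) and then (10),
$$\sum_jb_jh_j^2\le\frac{b(T)s^2}4+\lambda x(H)\Big(\frac{4s}U+\frac{U-10s}U\Big)\le\frac{s^2}4 .$$
So (8) gives $V^{\rm lead}\ge\frac s2(1+A)+\gamma U$, which implies (4). ∎

**Proof of Lemma 4.** Rescaling valuations does not change play, and neither (1) nor Theorem 1 depends on the normalization. We therefore use the displayed vectors as $a$ and $b$, and normalize at the end. Implied constants may depend on $k$.

*Step 1: rough location of the outcome.* The follower can play $y_2=\varepsilon$ and $y_3=s/2$, with the rest on battlefield 1. With the whole reserve on battlefield 3, the leader's marginal utilities are $O(\varepsilon)$, $1/\varepsilon$ and $3k^2/(2\varepsilon)$. So the reserve does go there. Hence every outcome satisfies
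$$L\le\frac{b_1s/2}{1-\varepsilon-s}+\frac{b_3}2=\frac{b_1s}2\big(1+O(\varepsilon)\big).$$
On the other hand, $L\ge b_1s/(2P_1)+p_2$. It follows that
$$P_1=1-O(\varepsilon),\qquad P_2+P_3=O(\varepsilon),\qquad p_2=O(\varepsilon^4).$$
By (1), $w\le y_2/q_2^2=O(\varepsilon)$, so battlefield 1 is not tight. Thus $x_1=s/2$, $\mu_1=0$ and $\lambda=b_1x_1/P_1^2$. In particular, $b_1s/2\le\lambda=O(s)$. Also $x_2=p_2P_2=O(\varepsilon^5)$, so $x_3>0$.

*Step 2: the whole reserve goes to the bait.* Suppose that $x_2>0$. Then (c) applies to battlefields 2 and 3. Its first identity gives $0=\mu_2+\mu_3=\lambda(y_2+y_3)-\eta s/2$, so $\eta=O(\varepsilon)$. Its second identity gives $1/P_2\le2\lambda+\eta$, which is impossible for small $s$. Hence $x_2=0$ and $x_3=s/2$.

*Step 3: the leader's share of the bait.* By (a), $\mu_2=\lambda y_2>0$. So battlefield 2 is tight, $y_2=w$, and $\mu_3=-\lambda w$. By (1), $w=x_3/(a_3p_3q_3)$. Part (a) for battlefield 3 gives $b_3p_3q_3\ge\lambda w(1-2p_3)$. Therefore
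$$p_3^2q_3^2\ge\frac{\lambda x_3}{a_3b_3}(1-2p_3),\qquad\text{where}\quad\frac{\lambda x_3}{a_3b_3}\ge\frac{k^3s^2}{\frac{27}4k^3\varepsilon^6}=\frac4{27}.$$
If $p_3<1/3$, the left side is below $4/81$ and the right side is above $4/81$. So $p_3\ge1/3$. After normalization, $u_a\ge k^2\varepsilon^2(1-O(\varepsilon))$.

*Step 4: the Stackelberg value.* We have $\sum_ja_j=1+O(\varepsilon)$. Both $\sum_jb_j$ and $\sum_ja_j^2/b_j$ equal $1+4k^3+O(\varepsilon^2)$. After normalization, $\Lambda(t)=(1+2k^3)(1+O(\varepsilon))$. The bound $V^{\rm lead}\le s\Lambda(t)$ completes the proof. ∎
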